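# A Two-Particle Proof of the Variance Collapse of SVGD in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) represents a distribution by interacting particles, and in high dimensions these particles tend to settle too close together. Ba et al. (2022) computed the limiting variance for a Gaussian target when the dimension $d$ is proportional to the number of particles $n$ and the equilibrium is nearly orthogonal. Their derivation goes through the limiting spectrum of a kernel matrix. We give an elementary proof: subtract the equilibrium equations of two particles, take one inner product, and apply the mean value theorem. The same scalar identity covers the median bandwidth and fixed bandwidths. The companion result, that descent on the maximum mean discrepancy (MMD) recovers the correct variance, needs the equation of only one particle.

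## 1 Introduction

Posterior distributions are rarely available in closed form, and particle methods approximate them by finitely many points. SVGD (Liu and Wang, 2016) moves these points under two forces, an attraction to regions of high density and a mutual repulsion. With infinitely many particles in a fixed dimension, the forces balance at the target (Lu et al., 2019). With fewer particles than dimensions, the particles can be far less dispersed than the target (Zhuo et al., 2017). This is called *variance collapse*.

The main theorem of Ba et al. (2022) quantifies the effect. For a standard Gaussian target, a kernel with radial profile $f$, the median bandwidth and $d/n\to\gamma>1$, the variance per coordinate of a nearly orthogonal equilibrium tends to

$$\frac1\gamma\cdot\frac{f'(1)}{f(1)-f(0)}.$$

Their proof, the only earlier one we know, is spectral. It assembles all $n$ equilibrium conditions into a matrix equation, and linearizes the kernel matrix and its derivative using a theorem on Euclidean random matrices (Bordenave, 2013). It then compares the Gram matrix with that of a simplex through the Hoffman–Wielandt inequality, and obtains the variance by requiring a limiting spectrum to vanish.

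**Our Contribution.** We show that none of these steps is needed.

- In Section 3 we derive an exact scalar identity from two of the $n$ equilibrium conditions.
- In Section 4 we use it to recover the theorem under its original assumptions, along with the fixed-bandwidth versions. We also recover the comparison with MMD-descent. Together these are Propositions 3 and 5 and Corollaries 4 and 6 of Ba et al. (2022).

The entire proof of the main formula is Section 3 and Appendix A.1. It uses only elementary calculus.

## 2 Background

### 2.1 Kernels and Particle Variance

Let $x_1,\dots,x_n\in\mathbb R^d$ be the particles and $\bar x$ their mean. For a profile $f$ and a bandwidth $\sigma>0$, write

$$k(x,y)=f\Big(\frac{\|x-y\|^2}{2\sigma^2}\Big),\qquad r_{ij}=\frac{\|x_i-x_j\|^2}{2\sigma^2}.$$

The Gaussian RBF kernel has $f(r)=e^{-r}$, and the inverse multiquadric (IMQ) kernel has $f(r)=(1+r)^{-1/2}$. The *median bandwidth* is $\sigma^2=\frac12\operatorname{Med}\{\|x_i-x_j\|^2\}$, which makes the median of the $r_{ij}$ equal to $1$. We study the *dimension-averaged variance*

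$$v=\frac1{nd}\sum_i\|x_i-\bar x\|^2=\frac{\sigma^2}{d}\cdot\frac1{n^2}\sum_{i\ne j}r_{ij}.\tag{1}$$

### 2.2 Two Deterministic Updates

For a target density $p$, SVGD moves $x_i$ in the direction

$$\Delta^{\rm SVGD}(x_i)=\frac1n\sum_j\big[k(x_j,x_i)\nabla\log p(x_j)+\nabla_1k(x_j,x_i)\big].$$

Here $\nabla_1$ is the gradient in the first argument, with $\sigma$ held fixed. The two terms are the *driving force* and the *repulsive force*. MMD-descent (Arbel et al., 2019; Ba et al., 2022) uses

$$\Delta^{\rm MMD}(x_i)=\mathbb E_{y\sim p}\nabla_1k(x_i,y)-\frac1n\sum_j\nabla_1k(x_i,x_j).$$

A configuration is a *fixed point* if the update vanishes at every particle. We write $v^{\rm SVGD}$ and $v^{\rm MMD}$ for the variance (1) at a fixed point of the respective update.

## 3 Comparing Two Particles

For $p=\mathcal N(0,I_d)$, the condition $\Delta^{\rm SVGD}(x_i)=0$ reads

$$\sigma^2\sum_j f(r_{ij})\,x_j=\sum_{j\ne i}f'(r_{ij})(x_j-x_i).\tag{2}$$

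Fix any scale $s>0$ and put $g_{ij}=x_i^\top x_j/s$. Subtract the equation for $i=2$ from the equation for $i=1$, and take the inner product with $x_1/s$. This gives

$$\boxed{\ \sigma^2D=R\ }\tag{3}$$

where the driving and repulsive parts are

$$\begin{aligned}
D&=[f(0)-f(r_{12})](g_{11}-g_{12})+\sum_{j\ge3}[f(r_{1j})-f(r_{2j})]\,g_{1j},\\
R&=\sum_{j\ne1}f'(r_{1j})(g_{1j}-g_{11})-\sum_{j\ne2}f'(r_{2j})(g_{1j}-g_{12}).
\end{aligned}$$

The reason for subtracting is as follows. Suppose the $g_{ij}$ are within $\delta$ of the entries of the identity matrix. In a single equation, the other particles contribute $\sum_{j\ge2}f(r_{1j})g_{1j}$ to the driving force, and the available bound $O(n\delta)$ is too weak. But each $x_j$ with $j\ge 3$ acts almost identically on $x_1$ and $x_2$. After subtraction, every term of the sum in $D$ has *two* small factors, and the bound becomes $O(n\delta^2)$. The near-orthogonality assumption says exactly that $n\delta^2\to0$.

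## 4 Equilibrium Variance in the Proportional Limit

### 4.1 Assumptions

We consider a sequence of fixed points in the setting of Ba et al. (2022).

- **(A1) Proportional Limit.** $n,d\to\infty$ with $d/n\to\gamma\in(1,\infty)$.
- **(A2) Near-orthogonality.** There are $u=u_d>0$ and $\epsilon_d=o(\sqrt d)$ such that $|x_i^\top x_i-du|<u\epsilon_d$ and $|x_i^\top x_j|<u\epsilon_d$ for all $i\ne j$.
- **(A3) Kernel Function.** The profile $f:[0,\infty)\to[0,\infty)$ is bounded, non-increasing, non-constant and differentiable. The kernel is positive semi-definite or, more generally, $f'$ is continuous.
- **(A4) Gaussian Target.** $p=\mathcal N(0,I_d)$.

We do not assume that $u_d$ converges or is bounded. The proofs are deterministic, so if (A2) holds with probability one, so do the conclusions.

**Remark.** *Positive semi-definiteness is part of the definition of the kernel class in Ba et al. (2022, Definition 1). It makes $f$ convex and $f'$ continuous (Lemma 5), so (A3) includes all of their kernels. If the last sentence of (A3) is deleted, the variance formula becomes false (Proposition 6).*

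### 4.2 Variance for Gaussian Targets

**Median Bandwidth.** The main result is the following.

**Proposition 1** (Ba et al., 2022, Proposition 3). *Assume (A1–4), use the median bandwidth, and let $f(1)\ne f(0)$ so that the limit below is defined. Then*

$$v^{\rm SVGD}\to\frac1\gamma\cdot\frac{f'(1)}{f(1)-f(0)}.$$

The proof checks that $D\to f(0)-f(1)$, $R/n\to-f'(1)$ and $v\sim\sigma^2/d$, and substitutes these in (3). For the RBF kernel we can compare the two algorithms.

**Corollary 2** (Ba et al., 2022, Corollary 4). *Assume (A1–4), with $f(r)=e^{-r}$ and the median bandwidth. Then*

$$v^{\rm SVGD}\to\frac1{(e-1)\gamma}<1,\qquad v^{\rm MMD}\to1.$$

**Fixed Bandwidth.** Identity (3) holds however $\sigma$ is chosen, so it also gives the remaining cases.

**Proposition 3** (cf. Ba et al., 2022, Proposition 5). *Assume (A1–4) and $\sigma=\sqrt d$. Every finite limit point $\tau$ of $v^{\rm SVGD}$ satisfies*

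$$f'(\tau)=\gamma\,[f(\tau)-f(0)].\tag{4}$$

*If $f'$ is monotone, as it is for every positive semi-definite kernel, then (4) has a unique solution and $v^{\rm SVGD}$ converges to it. This solution lies in $(0,1/\gamma]$ and is strictly decreasing in $\gamma$.*

**Corollary 4** (cf. Ba et al., 2022, Corollary 6). *Assume (A1–4), with the IMQ kernel.*

- *If $\sigma=\sqrt d$, the limit of $v^{\rm SVGD}$ is less than $1$ and strictly decreasing in $\gamma$.*
- *If $\sigma=1$, then $v^{\rm SVGD}\sim(2\gamma)^{-2/3}d^{-1/3}$.*

## 5 Related Works

**Fixed Points and Variance Collapse.** Zhuo et al. (2017) related the collapse to a weakening of the repulsive force in high dimensions. The assumptions and limit formulas of Section 4 are due to Ba et al. (2022), and our treatment of MMD-descent starts from the same Gaussian integral as theirs. We do not revisit their auxiliary results on independent samples, fixed $n$ or non-Gaussian targets.

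Liu and Wang (2018) derived moment identities from linear combinations $\sum_i a_i^\top\Delta^{\rm SVGD}(x_i)=0$ of the fixed point equations. Identity (3) belongs to this family. What we add is the choice $a_1=-a_2=x_1$, with the other $a_i$ zero, and the cancellation it produces.

Finite-particle convergence rates are studied by Banerjee et al. (2025). Variants that counter the collapse include noisy SVGD (Priser et al., 2024) and hybrid kernel SVGD (MacDonald et al., 2025).

**Kernel Matrices.** The spectral approach rests on the linearization of high-dimensional kernel matrices (El Karoui, 2010; Bordenave, 2013). Those theorems concern independent vectors, so they must be adapted before they apply to interacting particles. Our proof avoids this issue. Lemma 5 is the second-order case of the theorem of Schoenberg (1938) on completely monotone functions. We include the classical finite-difference argument (see Wells and Williams, 1975) for completeness.

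## 6 Conclusion

Under near-orthogonality, the equilibrium conditions of any two particles determine the limiting variance of SVGD, and no spectral information is required. As in the original theorem, (A2) is a hypothesis on the fixed point. Showing that the dynamics reach such a fixed point is a separate problem, which we have not addressed.

## A Proof of Propositions in Section 4

### A.1 SVGD with the Median Bandwidth

We first record what (A2) gives for an arbitrary bandwidth. Take $s=du$, $\delta=\epsilon_d/d$ and $t=s/\sigma^2$. Then $|g_{ij}-\mathbf 1_{i=j}|\le\delta$, and $n\delta^2\to0$ by (A1–2). In particular, we may assume $\delta<1/2$. From $r_{ij}=\frac t2(g_{ii}+g_{jj}-2g_{ij})$ and (1),

$$r_{ij}\in I:=[t(1-2\delta),\,t(1+2\delta)]\quad(i\ne j),\qquad v\sim\frac{t\sigma^2}{d}.\tag{5}$$

Let $L=\max_I|f'|$. For $j\ge3$ we have $|g_{1j}|\le\delta$, and the mean value theorem gives $|f(r_{1j})-f(r_{2j})|\le4t\delta L$. Hence

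$$\big|D-[f(0)-f(r_{12})](g_{11}-g_{12})\big|\le4n\delta^2\,tL.\tag{6}$$

In the first sum of $R$, each factor $g_{1j}-g_{11}$ is within $2\delta$ of $-1$. In the second, each factor $g_{1j}-g_{12}$ is within $2\delta$ of $\mathbf 1_{j=1}$. Hence

$$\Big|\frac Rn+\frac1n\sum_{j\ne1}f'(r_{1j})\Big|\le\Big(4\delta+\frac1n\Big)L.\tag{7}$$

**Proof of Proposition 1.** The median of the $r_{ij}$ is $1$, so $1\in I$. (For large $n$ this holds whether or not the median counts the pairs $i=j$.) Thus $t\to1$, the interval $I$ shrinks to $\{1\}$, and $L$ is bounded. By (6), (7) and the continuity of $f'$, we have $D\to f(0)-f(1)$ and $R/n\to-f'(1)$. By (5) and (3),

$$v\sim\frac{\sigma^2}{d}=\frac nd\cdot\frac{R/n}{D}\longrightarrow\frac1\gamma\cdot\frac{f'(1)}{f(1)-f(0)}.\qquad\blacksquare$$

This proof uses differentiability of $f$ only near $1$, so it also covers the local form of the statement in Ba et al. (2022, footnote 4).

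### A.2 MMD-descent with the Median Bandwidth

**Proof of Corollary 2.** The SVGD limit is Proposition 1 with $f(r)=e^{-r}$.

For MMD-descent, (5) and $t\to1$ still hold, since they use only (A1–2) and the choice of bandwidth. Completing the square gives

$$\mathbb E_{y\sim p}\,k(x,y)=(1+\sigma^{-2})^{-d/2}\exp\Big(-\frac{\|x\|^2}{2(1+\sigma^2)}\Big).$$

Differentiate this in $x$, and take the inner product of $\Delta^{\rm MMD}(x_1)=0$ with $\sigma^2x_1/s$. Since $\|x_1\|^2=g_{11}t\sigma^2$, we obtain

$$g_{11}\,(1+\sigma^{-2})^{-d/2-1}\exp\Big(-\frac{g_{11}t}{2(1+\sigma^{-2})}\Big)=\frac1n\sum_{j\ne1}e^{-r_{1j}}(g_{11}-g_{1j}).$$

The right side tends to $e^{-1}$, and $g_{11}\to1$. Taking logarithms,

$$(d+2)\log(1+\sigma^{-2})+\frac{g_{11}t}{1+\sigma^{-2}}\longrightarrow2.$$

Both terms are positive, so the first is bounded, which forces $\sigma\to\infty$. The second term then tends to $1$, and hence so does the first. Thus $d/\sigma^2\to1$, and $v^{\rm MMD}\to1$ by (5). $\blacksquare$

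### A.3 SVGD with a Fixed Bandwidth

**Proof of Proposition 3.** Here $D=R/d$ and $v\sim t$. If $t\to\tau<\infty$ along a subsequence, then $I$ shrinks to $\{\tau\}$. Estimates (6) and (7) give $D\to f(0)-f(\tau)$ and $R/d\to-f'(\tau)/\gamma$, which proves (4).

Now let $f'$ be monotone. It is negative somewhere and $f$ is bounded below, so $f'$ is non-decreasing. Thus $f$ is convex, $f'(0)<0$, and

$$r|f'(r)|\le f(0)-f(r)\le f(0)\qquad(r\ge0).\tag{8}$$

In particular, $tL$ is bounded. If $t\to\infty$ along a subsequence, then $L\to0$, so $R/d\to0$ by (7). But (6) gives $D\to f(0)-\inf f>0$, a contradiction. Therefore $v$ is bounded.

Since $f'(0)<0$, the value $\tau=0$ does not solve (4). For $\tau>0$, the equation says that

$$\phi(\tau):=\frac{|f'(\tau)|}{f(0)-f(\tau)}=\gamma.$$

The function $\phi$ is continuous, tends to $\infty$ at $0$, and satisfies $\phi(\tau)\le1/\tau$ by (8). On the interval where it is positive, its numerator is non-increasing and its denominator is strictly increasing. So there is exactly one solution, it is at most $1/\gamma$, and it strictly decreases in $\gamma$. The bounded sequence $v$ has no other limit point, and therefore converges to it. $\blacksquare$

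**Proof of Corollary 4.** The IMQ profile is convex, so the first claim follows from Proposition 3.

For $\sigma=1$ we have $D=R$ and $v\sim t/d$. For $r\in I$, the ratio $(1+r)/(1+t)$ is within $2\delta$ of $1$. Thus $f'(r)/f'(t)\to1$ uniformly on $I$, and (7) gives

$$R\sim\tfrac n2(1+t)^{-3/2}.$$

By (6) and (8), $D$ is bounded, so $D=R$ forces $t\to\infty$. Then (6) gives $D\to1$. Hence $t\sim(n/2)^{2/3}$ and $v\sim(2\gamma)^{-2/3}d^{-1/3}$. $\blacksquare$

## B Additional Results on the Kernel Assumption

For the RBF and IMQ kernels, continuity of $f'$ is evident. We show that it holds for the whole positive semi-definite class, and that it cannot be omitted outside that class.

### B.1 Positive Semi-definite Kernels

**Lemma 5** (Schoenberg). *Suppose $f(\|x-y\|^2/2)$ is positive semi-definite in arbitrarily high dimensions. On every interval where $f$ is differentiable, $f$ is convex and $f'$ is continuous.*

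**Proof.** Fix $a,h\ge0$ and let $Q(r)=f(r)-2f(r+h)+f(r+2h)$. Consider the $4N$ points

$$\big(\sqrt a\,e_i,\ \alpha\sqrt{h/2},\ \beta\sqrt{h/2}\big)\in\mathbb R^{N+2},\qquad 1\le i\le N,\quad\alpha,\beta\in\{\pm1\},$$

with weights $\alpha\beta$. Half the squared distance between two of them is $a\mathbf 1_{i\ne i'}+h\mathbf 1_{\alpha\ne\alpha'}+h\mathbf 1_{\beta\ne\beta'}$. The quadratic form of the kernel is therefore $4NQ(0)+4N(N-1)Q(a)$, and it is non-negative. Letting $N\to\infty$ gives $Q(a)\ge0$, so $f$ is midpoint convex.

On an interval where $f$ is differentiable, it is continuous and hence convex. There $f'$ is monotone and, being a derivative, has no jumps. $\blacksquare$

### B.2 Differentiability Alone Is Not Enough

**Proposition 6.** *There is a positive, bounded, strictly decreasing and differentiable $f$, together with SVGD fixed points for the median bandwidth satisfying (A1), (A2) and (A4), whose variance tends to $3/4$ of the value in Proposition 1.*

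**Proof.** For $h\ge-1$ define $f(1+h)=e^{-\psi(h)}$, where

$$\psi(h)=1+h+\frac{h^2}{4\pi}\sin\frac{2\pi}h\quad(h\neq0),\qquad\psi(0)=1.$$

Then $\psi'(0)=1$. For $h\ne0$ and $z=2\pi/h$,

$$\psi'(h)=1+\frac{\sin z}{z}-\frac{\cos z}{2}\ge\frac12-\frac1\pi>0.$$

So $f$ has the stated properties. Also $f(0)=1$ and $f(1)=-f'(1)=e^{-1}$, so the value in Proposition 1 is $1/((e-1)\gamma)$. For an integer $m\ge2$ and $\rho=1+1/(m-1)$, we have $f(\rho)=e^{-\rho}$ and $f'(\rho)=-e^{-\rho}/2$.

Let $n=2m$ and $d=\lceil\gamma n\rceil$. Place the particles at the vertices of two regular simplices in orthogonal subspaces, each with $m$ vertices, center $0$ and radius $b$. Inner products of distinct particles are $-b^2/(m-1)$ or $0$. Thus (A2) holds with $u=b^2/d$ and $\epsilon_d=2d/(m-1)=O(1)$.

The $m^2$ pairs across the two simplices outnumber the $m(m-1)$ pairs within them, so the median bandwidth is $\sigma=b$. Hence $r_{ij}=1$ across the simplices and $r_{ij}=\rho$ within them. Since the vertices of each simplex sum to zero, (2) reduces to

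$$b^2[f(0)-f(\rho)]\,x_i=-m[f'(\rho)+f'(1)]\,x_i.$$

Choose $b>0$ so that the coefficients agree. The configuration is then a fixed point, and

$$v=\frac{b^2}d=\frac md\cdot\frac{e^{-\rho}/2+e^{-1}}{1-e^{-\rho}}\longrightarrow\frac34\cdot\frac1{(e-1)\gamma}.\qquad\blacksquare$$
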